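\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vnu}{\bm{\nu}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mB}{\bm{B}}
\newcommand{\bvx}{\bar{\bm{x}}}
\DeclareMathOperator{\avg}{avg}

\title{Amplified SCAFFOLD under Periodic Client Participation:\\
A Short Convergence Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

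\begin{document}
\maketitle

\begin{abstract}
Amplified SCAFFOLD, due to Crawshaw and Liu, is a federated learning algorithm for
non-convex objectives and periodically available clients. Their main theorem implies that
it finds an $\epsilon$-stationary point in $\gO(\epsilon^{-2})$ communication rounds,
however heterogeneous the data. The original proof unrolls two coupled recursions over
the local steps and then controls nested non-uniform averages of errors. We give an
elementary proof of about two pages that needs neither step. It allows the same step sizes
and drops one of the two regularity conditions on participation. It also shows that one
lower-order term of the published bound needs a correction: we give a two-client quadratic
example that meets every published hypothesis and violates the conclusion by an unbounded
factor. Our theorem corrects this term and adds no hypothesis. It gives the published
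inequality, constants included, for i.i.d., regularized and cyclic participation, and
whenever the period is at most $238$ times the number of clients. It gives the published
communication and iteration complexities in all cases.
\end{abstract}

\begin{table}[t]
\caption{Consequences of our results. $N$: number of clients. $S$: clients per round.
$P$: window length. $p$: lower bound on the probability that a client is sampled in a
window. $\gamma$: amplification factor. The parameter $\lambda$ is defined in
\eqref{eq:lambda}. Absolute constants are omitted in the last column.}
\label{tab:summary}
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
Participation & $\lambda$ is at most & Published bound \eqref{eq:published} & Rounds ($R$)\\
\midrule
i.i.d.\ or cyclic & $1$ & proved & $\Delta LN/(S\epsilon^2)$\\
Regularized & $1$ & proved & $\Delta LP/\epsilon^2$\\
General, $P\le 238N$ or $\gamma\ge P/30$ & $P/N$ & proved & $\Delta LP/(p\epsilon^2)$\\
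General & $P/N$ & can fail & $\Delta LP/(p\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Introduction}

In federated learning \cite{mcmahan}, clients train a shared model by taking local steps on
their own data and occasionally communicating with a server. Much of the theory lets the
server draw a fresh uniform sample of clients in every round. Real devices come and go on
schedules of their own, and this has led to models of cyclic \cite{cho} and arbitrary
\cite{wangji} participation.

Crawshaw and Liu \cite{cl} study participation that is unbiased over windows of $P$ rounds.
Their algorithm, Amplified SCAFFOLD, combines the amplified updates of \cite{wangji} with
the control variates of \cite{scaffold}. In the notation of Sections \ref{sec:setup} and
\ref{sec:alg}, their main theorem (Theorem 1 of \cite{cl}, with the constants given in
their Appendix A) asserts that
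\begin{equation}\label{eq:published}
\E\|\nabla f(\hat\vx)\|^2\le\frac{5\Delta}{\gamma\eta IR}
+\left(20\gamma\eta L\rho^2+5785\,\eta^2L^2IP\right)\sigma^2 .
\end{equation}

Two parts of their proof are difficult. First, the spread of the local models and the
movement of their average satisfy coupled one-step recursions, which are solved by
induction with four auxiliary arrays of coefficients. Second, the resulting bounds vary
from round to round. Substituting them into the control variate errors produces nested
weighted averages, and a separate regularity condition is imposed to handle these.

We avoid both parts. Every displacement inside a window is a weighted sum of local
directions, so one estimate for such sums replaces the recursions. We measure a client's
drift by the largest conditional second moment of its displacement during the window. This
maximum dominates every weighted average over the window, so no nested average appears.
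What remains is a system of five linear inequalities in five numbers.

The argument does not give \eqref{eq:published} for every admissible participation pattern,
and no argument can. The noise stored in a control variate is reused throughout a window,
and when $P$ is much larger than the number of clients it can accumulate faster than
\eqref{eq:published} permits. Our bound accounts for this effect.

We make two contributions.
\begin{itemize}
\item We give a short, self-contained convergence proof for Amplified SCAFFOLD under a
subset of the hypotheses of \cite{cl} (Theorem \ref{thm:main}). The constants
$5,\,20,\,5785$ become $3,\,8,\,56+24\lambda$, where $\lambda$ measures the noise in the
server's control variate and is at most $1$ for the three patterns analyzed in \cite{cl}.
Their general complexity result follows without restriction (Corollary
\ref{cor:complexity}).
\item We show that the term in $\lambda$ cannot be deleted (Proposition \ref{prop:counter}).
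In its stated generality, \eqref{eq:published} is false for every choice of absolute
constants.
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:setup} fixes the
setting. Section \ref{sec:alg} states the algorithm and the results, Section
\ref{sec:counter} gives the counterexample, and Section \ref{sec:conclusion} concludes. The
complete proof of Theorem \ref{thm:main} is Appendix \ref{app:main}.

\section{Related Work}\label{sec:related}

\textbf{Federated Optimization.} SCAFFOLD was introduced and analyzed under uniform client
sampling in \cite{scaffold}. Later work gives a simplified implementation with compression
\cite{huang}, a momentum variant \cite{cheng}, a Markov chain analysis \cite{mangold}, and
sharp rates under Hessian similarity \cite{tovmasyan}. These analyses concern full or
uniformly sampled participation, where each single round is unbiased. Tang and Peng
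\cite{tang} observe that reusing a control variate during one round of SCAFFOLD adds a
second moment that is quadratic in the number of local steps. Our counterexample uses the
same mechanism across the rounds of a window.

\textbf{Client Participation.} The framework of random participation weights is due to Wang
and Ji \cite{wangji}. Cho et al.\ \cite{cho} analyze FedAvg under cyclic participation for
PL objectives. Ying et al.\ \cite{ying} obtain linear convergence under arbitrary
participation with a different algorithm. The closest work is \cite{cl}, and we know of no
other proof of its main theorem.

\textbf{Proof Techniques.} Several of our ingredients are borrowed. Virtual updates for
inactive clients and the contraction for stale control variates appear in \cite{scaffold},
and the contraction goes back to analyses of SAGA \cite{saga,reddi}. From \cite{cl} we take
the windowed form of that contraction, the separation of a control variate from its noise,
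and the conditioning on the participation weights. Our Lemma \ref{lem:sum} extends the
variance calculation in their Lemma 2 from a complete window to general coefficients.
Bounding a displacement directly as a sum of steps, and then absorbing the drift that
reappears, is familiar from random reshuffling \cite{mishchenko}. All of these steps are
proved here. Appendix \ref{app:comparison} compares our argument with that of \cite{cl}.

\section{Problem Setup}\label{sec:setup}

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb{R}^d$. Client $i$ evaluates
stochastic gradients $\nabla F_i(\vx;\xi)$ on independent samples $\xi\sim\mathcal{D}_i$.

\begin{assumption}\label{ass:obj}
\textbf{(a)} The starting point satisfies $f(\bvx_0)-\inf f\le\Delta$.
\textbf{(b)} Every $\nabla f_i$ is $L$-Lipschitz.
\textbf{(c)} For every $i$ and $\vx$, the error $\nabla F_i(\vx;\xi)-\nabla f_i(\vx)$ has
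mean zero and second moment at most $\sigma^2$.
\end{assumption}

\subsection{Participation Framework}

Training lasts $R=MP$ rounds of $I$ local steps each. Window $m\in\{0,\dots,M-1\}$ consists
of the rounds $mP\le r<(m+1)P$. Let $W_m$ be the set of its $T:=IP$ steps $t=(r,k)$, where
$0\le k<I$. In round $r$, client $i$ has a random weight $q_r^i\ge0$. We write
\[
q_t^i=q_r^i\quad\text{for }t=(r,k),\qquad\qquad \bar q_m^i=\frac1T\sum_{t\in W_m}q_t^i,
\]
and $\gQ$ denotes the $\sigma$-field generated by all the weights.

\begin{assumption}\label{ass:sampling}
There are $\rho,p\in(0,1]$ such that, for all $r$, $m$ and $i$:
\textbf{(a)} $\sum_jq_r^j=1$ and $\sum_j(q_r^j)^2\le\rho^2$.
\textbf{(b)} Given the weights of earlier windows, $\bar q_m^i$ has mean $1/N$.
\textbf{(c)} Given the weights of earlier windows, $\bar q_m^i>0$ with probability at least $p$.
\textbf{(d)} The collection of all gradient samples is independent of $\gQ$.
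\end{assumption}

These are the assumptions of \cite{cl}, where $p$ is called $p_{\text{sample}}$. The
normalization $\rho\le1$ is also used in their proof; note that $\sum_j(q_r^j)^2\le1$
always holds.

\subsection{Specific Participation Patterns}

\textbf{Regularized Participation} \cite{wangji} means that $\bar q_m^i=1/N$ almost surely
for all $m$ and $i$. Here one can take $p=1$.

\textbf{Cyclic Participation} \cite{cho} splits the clients into $\bar K$ groups of equal
size, which take turns for one round each. In each round, a fresh uniformly random set of
$S$ clients from the current group receives weight $1/S$ each. Here $P=\bar K$,
$\rho^2=1/S$ and $p=S\bar K/N$. The case $\bar K=1$ is i.i.d.\ participation.

\section{Algorithm and Analysis}\label{sec:alg}

\subsection{Algorithm Overview}

Amplified SCAFFOLD has a step size $\eta>0$ and an amplification factor $\gamma>0$. Window
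$m$ starts from the model $\vy_m:=\bvx_{mP}$, with control variates $\mG_m^i$ and their
mean $\mG_m=\frac1N\sum_i\mG_m^i$. In round $r$ of the window, client $i$ sets
$\vx_{r,0}^i=\bvx_r$ and iterates
\begin{equation}\label{eq:local}
\vx_{r,k+1}^i=\vx_{r,k}^i-\eta\vg_{r,k}^i,\qquad
\vg_t^i:=\nabla F_i(\vx_t^i;\xi_t^i)-\mG_m^i+\mG_m .
\end{equation}
The next round of the same window starts from $\bvx_{r+1}=\sum_iq_r^i\vx_{r,I}^i$. When the
window ends, the model and the control variates are updated by
\begin{align}
\vy_{m+1}&=\vy_m-\gamma\eta\sum_{t\in W_m}\sum_{i=1}^Nq_t^i\vg_t^i,\label{eq:global}\\
\mG_{m+1}^i&=\sum_{t\in W_m}\frac{q_t^i}{T\bar q_m^i}\nabla F_i(\vx_t^i;\xi_t^i)
\quad\text{if }\bar q_m^i>0,\qquad\quad \mG_{m+1}^i=\mG_m^i\quad\text{otherwise}.
\label{eq:control}
\end{align}
We define \eqref{eq:local} for every client. Those with weight zero affect nothing and need
not compute it.

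As in the analysis of \cite{cl}, each $\mG_0^i$ is an average of stochastic gradients at
$\bvx_0$. Formally, apply \eqref{eq:control} to an extra window $m=-1$ in which every
iterate equals $\bvx_0$ and the weights are deterministic with all $\bar q_{-1}^i>0$. For
regularized participation we take this window to be regularized too. Other initializations
are treated at the end of Appendix \ref{app:main}.

\subsection{Main Results}

Each $\mG_m^i$ is a convex combination of stochastic gradients. Let $\Lambda_m^i$ be $T$
times the sum of the squares of its coefficients. That is,
\[
\Lambda_{m+1}^i=\frac{\frac1P\sum_{r=mP}^{(m+1)P-1}(q_r^i)^2}{(\bar q_m^i)^2}
\quad\text{if }\bar q_m^i>0,\qquad\quad\Lambda_{m+1}^i=\Lambda_m^i\quad\text{otherwise}.
\]
This is the quantity of the same name in \cite{cl}, and $\Lambda_m^i\le P$. Define
\begin{equation}\label{eq:lambda}
V_m=\sum_{i=1}^N\Big(\bar q_m^i-\frac1N\Big)^2\Lambda_m^i,\qquad
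\lambda_m=\frac1{N^2}\sum_{i=1}^N\Lambda_m^i,\qquad
\lambda=\frac1M\sum_{m=0}^{M-1}\E\lambda_m\le\frac PN .
\end{equation}
The gradient noise stored in $\mG_m$ has second moment at most $\lambda_m\sigma^2/T$ given
$\gQ$. The two regularity conditions of \cite{cl} are that, for all $m$ and $i$,
\begin{align}
\E V_m&\le\rho^2,\label{eq:v}\\
\E w_m^i&\le\frac{P^2}{N},\qquad\text{where}\quad
w_m^i=\frac1N\sum_{j:\,\bar q_m^j>0}\ \sum_{t\in W_m}\frac{q_t^iq_t^j}{T\bar q_m^j}.
\label{eq:w}
\end{align}
We do not need \eqref{eq:w}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:obj} and \ref{ass:sampling} and condition \eqref{eq:v} hold, and
let $\gamma\eta\le\frac{p}{60LIP}$ and $\eta\le\frac{\sqrt p}{60LIP}$. For $\hat\vx$ drawn
uniformly from $\vy_0,\dots,\vy_{M-1}$,
\[
\E\|\nabla f(\hat\vx)\|^2\le\frac{3\Delta}{\gamma\eta IR}
+\Big(8\gamma\eta L\rho^2+(56+24\lambda)\,\eta^2L^2IP\Big)\sigma^2 .
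\]
\end{theorem}

\begin{corollary}\label{cor:published}
In the setting of Theorem \ref{thm:main}, inequality \eqref{eq:published} holds if
$\lambda\le238$, and in particular if $P\le238N$. It also holds if $\gamma\ge P/30$.
\end{corollary}

\begin{corollary}\label{cor:complexity}
Let Assumptions \ref{ass:obj} and \ref{ass:sampling} and condition \eqref{eq:v} hold. Given
$\epsilon>0$ and $I\ge1$, one can choose $\gamma$ and $\eta$ so that
$\E\|\nabla f(\hat\vx)\|^2\le268\epsilon^2$ whenever
\[
R\ge\frac{\Delta L\rho^2\sigma^2}{I\epsilon^4}+\frac{\Delta LP}{p\epsilon^2}.
\]
\end{corollary}

Corollary \ref{cor:complexity} is Corollary 1 of \cite{cl} with condition \eqref{eq:w}
removed, and it does not involve $\lambda$. For $\sigma>0$ and small $\epsilon$, the choice
$I=\lceil p\rho^2\sigma^2/(P\epsilon^2)\rceil$ gives $R=\gO(\Delta LP/(p\epsilon^2))$ rounds
and $RI=\gO(\Delta L\rho^2\sigma^2/\epsilon^4)$ iterations. Thus the reduced communication,
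linear speedup and independence of heterogeneity claimed in \cite{cl} all hold. Both
corollaries are derived in Appendix \ref{app:patterns}.

\subsection{Application to Participation Patterns}

Both patterns below satisfy \eqref{eq:v} and $\lambda\le1$ (Appendix \ref{app:patterns}).
For them, \eqref{eq:published} therefore holds with the smaller constants $3,\,8,\,80$.

\textbf{Regularized Participation.} With $p=1$ we obtain $R=\gO(\Delta LP/\epsilon^2)$ and
$RI=\gO(\Delta L\rho^2\sigma^2/\epsilon^4)$.

\textbf{Cyclic Participation.} Since $P/p=N/S$, we obtain $R=\gO(\Delta LN/(S\epsilon^2))$
and $RI=\gO(\Delta L\sigma^2/(S\epsilon^4))$. The additional factor $\bar K$ in Table 1 of
\cite{cl} arises only because the smaller value $p=S/N$ is substituted there.

\subsection{Proof Sketch}

We average five second moments over the whole run: the gradient $\Gamma$, the window update
$U$, the drift $D$, the size $H$ of the noise-free local directions, and the error $C$ of
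the noise-free control variates. With $\alpha=\gamma\eta T$ and $\beta=\eta T$, they satisfy
\begin{align*}
U&\le2\alpha^2H+\text{noise},\qquad D\le6\beta^2H+\text{noise}
&&\text{(displacements are sums of steps)},\\
H&\le2L^2D+4\Gamma+4C&&\text{(smoothness)},\\
pC&\le2L^2D+4L^2U/p&&\text{(control variates are refreshed)},\\
\Gamma&\le2\Delta/(\alpha M)+L^2D+LU/\alpha&&\text{(descent)}.
\end{align*}
The descent step weights client $i$ by $\bar q_m^i$, while the refresh step weights it by
$1/N$. We define $D$ and $H$ with the sum of these weights, so that one drift bound serves
both. The first four inequalities give $L^2D+LU/\alpha\le\frac29\Gamma+\text{noise}$, and
the fifth finishes the proof.

\section{A Counterexample to the Uncorrected Bound}\label{sec:counter}

\begin{proposition}\label{prop:counter}
Let $P\ge10^4$ be even and let $M\ge4$. There is an instance with
\[
N=2,\qquad I=L=\sigma=\rho=\gamma=1,\qquad\Delta=0,\qquad p=0.9,\qquad\eta=\frac1{100P}
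\]
that satisfies the hypotheses of Theorem \ref{thm:main} and condition \eqref{eq:w}, and for
which $\E\|\nabla f(\hat\vx)\|^2\ge2\cdot10^{-11}$, whatever the initial control variates.
\end{proposition}

For these parameters the right side of \eqref{eq:published} is less than $1/P$. Letting
$P\to\infty$ shows that no absolute constants make \eqref{eq:published} true in general.
The bound of Theorem \ref{thm:main} is $\gO(1)$ here, which is the correct order.

\begin{proof}
Take $d=1$, $\bar x_0=0$, $f_1(x)=f_2(x)=x^2/2$ and $\nabla F_i(x;\xi)=x+\xi$, with $\xi$
uniform on $\{-1,1\}$. In each round a single client has weight $1$.
\begin{itemize}
\item In an even window, client 1 takes the first $P/2$ rounds and client 2 takes the rest.
\item In an odd window, a fresh fair coin selects one client for the first $P-1$ rounds,
and the other client takes the last round.
\end{itemize}
Both clients appear in every window, with expected average weight $1/2$ given the past. So
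both assumptions hold, as do the step size conditions. Condition \eqref{eq:w} holds because
$w_m^i\le1$. For even $m$ we have $V_m=0$. For odd $m$ we have $\Lambda_m^i=2$ and
$|\bar q_m^i-\frac12|\le\frac12$, so $V_m\le1$. Hence \eqref{eq:v} holds.

Fix an even $m\ge2$, and put $u=(G_m^2-G_m^1)/2$ and $a=(1-\eta)^{P/2}$. Apart from fresh
additive noise, a round of client 1 maps $x$ to $(1-\eta)x-\eta u$, and a round of client 2
maps $x$ to $(1-\eta)x+\eta u$. Therefore
\[
y_{m+1}=a^2y_m+(1-a)^2u+(\text{a linear combination of the samples of window }m).
\]
Let $\xi$ be the sample used in the last round of window $m-1$. It enters $y_m$ with
coefficient $-\eta$. The client that drew it builds its control variate from that single
gradient, so $\xi$ enters $u$ with coefficient $\pm\frac12$. Given $\gQ$ and all other
samples, $y_{m+1}$ is thus an affine function of $\xi$. Since $1-a\ge1-e^{-1/200}\ge1/201$,
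its slope has absolute value at least
\[
\tfrac12(1-a)^2-\eta\ge\frac{1}{2\cdot201^2}-10^{-6}>10^{-5}.
\]
Hence $\E y_{m+1}^2\ge10^{-10}$. At least a fifth of the indices $0,\dots,M-1$ are odd and
at least $3$, and $\nabla f(y)=y$, so the claim follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence of Amplified SCAFFOLD follows from one estimate for weighted sums of local
directions, one contraction for the control variates, and the descent lemma. This argument
removes a hypothesis of \cite{cl}, corrects one lower-order term, and confirms the
complexity guarantees stated there.

\textbf{Limitations.} We still require unbiased windows of known length and condition
\eqref{eq:v}. We do not improve the factor $1/p$ in the communication complexity.
Proposition \ref{prop:counter} concerns the order of growth in $P$ and says little about
windows of practical length.

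\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Preliminary Definitions}

Put $\alpha=\gamma\eta T$ and $\beta=\eta T$, so that $\alpha L\le p/60$ and
$\beta^2L^2\le p/3600$. Let $\vnu_t^i=\nabla F_i(\vx_t^i;\xi_t^i)-\nabla f_i(\vx_t^i)$ be
the gradient noise. We use one fact about each source of randomness.
\begin{itemize}
\item[(F1)] Order the samples by step and then by client. Given $\gQ$ and all earlier
samples, $\vnu_t^i$ has mean zero and second moment at most $\sigma^2$. The noise vectors
are therefore orthogonal given $\gQ$, and
$\E[\|\sum b_t^i\vnu_t^i\|^2\mid\gQ]\le\sigma^2\sum(b_t^i)^2$ for $\gQ$-measurable scalars
$b_t^i$.
\item[(F2)] Let $Y$ be integrable and determined by the weights and samples before window
$m$. By Assumption \ref{ass:sampling}(b)--(d), $\E[\bar q_m^iY]=\frac1N\E Y$, and
$\E[\mathbf 1\{\bar q_m^i=0\}Y]\le(1-p)\E Y$ if $Y\ge0$.
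\end{itemize}

Let $\mB_m^i$ be $\mG_m^i$ with every $\nabla F_i(\vx_t^i;\xi_t^i)$ replaced by
$\nabla f_i(\vx_t^i)$, and let $\mB_m=\frac1N\sum_i\mB_m^i$. The noise-free direction at
step $t\in W_m$ and the noise-free control variate error are
\[
\vh_t^i=\nabla f_i(\vx_t^i)-\mB_m^i+\mB_m,\qquad\quad \vc_m^i=\mB_m^i-\nabla f_i(\vy_m).
\]
The initialization gives $\vc_0^i=0$. Define
\[
D_m^i=\max_{t\in W_m}\E\big[\|\vx_t^i-\vy_m\|^2\mid\gQ\big],\qquad
H_m^i=\max_{t\in W_m}\E\big[\|\vh_t^i\|^2\mid\gQ\big],\qquad
\pi_m^i=\bar q_m^i+\frac1N,
\]
and note that $\sum_i\pi_m^i=2$. Writing $\avg X_m=\frac1M\sum_{m=0}^{M-1}\E X_m$, set
\begin{gather*}
\Gamma=\avg\|\nabla f(\vy_m)\|^2,\qquad U=\avg\|\vy_{m+1}-\vy_m\|^2,\qquad
C=\avg\frac1N\sum_i\|\vc_m^i\|^2,\\
D=\avg\sum_i\pi_m^iD_m^i,\qquad H=\avg\sum_i\pi_m^iH_m^i .
\end{gather*}
These five numbers are finite, since the run is finite, the gradients grow at most
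linearly, and the noise has finite variance. Our goal is to bound
$\Gamma=\E\|\nabla f(\hat\vx)\|^2$.

\subsection{Proofs}

\begin{lemma}\label{lem:sum}
Let $a_t^j\ge0$, for $t\in W_m$ and $1\le j\le N$, be $\gQ$-measurable with sum at most $T$.
Put $A^j=\sum_ta_t^j$ and $\bar A=\frac1N\sum_jA^j$. Then
\[
\E\bigg[\Big\|\sum_{t,j}a_t^j\vg_t^j\Big\|^2\,\bigg|\,\gQ\bigg]\le2T\sum_jA^jH_m^j
+2\sigma^2\bigg(\sum_{t,j}(a_t^j)^2+\frac1T\sum_j(A^j-\bar A)^2\Lambda_m^j\bigg).
\]
\end{lemma}

\begin{proof}
Since $\mG_m-\mB_m$ is the mean of the vectors $\mG_m^j-\mB_m^j$,
\[
\sum_{t,j}a_t^j\vg_t^j=\sum_{t,j}a_t^j\vh_t^j
+\bigg[\sum_{t,j}a_t^j\vnu_t^j-\sum_j(A^j-\bar A)(\mG_m^j-\mB_m^j)\bigg].
\]
By Cauchy--Schwarz, the first sum on the right has squared norm at most
$T\sum_{t,j}a_t^j\|\vh_t^j\|^2$. Each $\mG_m^j-\mB_m^j$ is a combination of noise vectors
of client $j$ from before window $m$, with $\gQ$-measurable coefficients whose squares sum
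to $\Lambda_m^j/T$. So no noise vector occurs twice in the bracket. Apply (F1) to the
bracket and use $\|\bm a+\bm b\|^2\le2\|\bm a\|^2+2\|\bm b\|^2$.
\end{proof}

\begin{lemma}\label{lem:move}
We have
\begin{align}
U&\le2\alpha^2H+4\alpha^2\rho^2\sigma^2/T,\label{eq:U}\\
D&\le6\beta^2H+4\beta^2(7+3\lambda)\sigma^2/T,\label{eq:D}\\
H&\le2L^2D+4\Gamma+4C.\label{eq:H}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:U}, take $a_t^j=q_t^j$ in Lemma \ref{lem:sum}. Then $A^j=T\bar q_m^j$,
$\bar A=T/N$ and $\sum(a_t^j)^2\le T\rho^2$, so
\[
\E\big[\|\vy_{m+1}-\vy_m\|^2\mid\gQ\big]
\le2\alpha^2\Big(\sum_j\bar q_m^jH_m^j+(\rho^2+V_m)\frac{\sigma^2}{T}\Big).
\]
Apply $\avg$, using $\bar q_m^j\le\pi_m^j$ and \eqref{eq:v}.

For \eqref{eq:D}, fix a client $i$ and a step $(r,k)\in W_m$. Then
$\vx_{r,k}^i-\vy_m=-\eta\sum_{t,j}a_t^j\vg_t^j$, where $a_t^j=q_t^j$ in the rounds before
$r$, $a_t^i=1$ in the first $k$ steps of round $r$, and all other coefficients vanish.
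Hence $\sum(a_t^j)^2\le\sum a_t^j\le T$. Moreover
$0\le A^j\le T\bar q_m^j+I\,\mathbf 1\{j=i\}$ and $0\le\bar A\le T/N$, so
\[
|A^j-\bar A|\le\max\{A^j,\bar A\}\le T\Big|\bar q_m^j-\frac1N\Big|+\frac TN
+I\,\mathbf 1\{j=i\}.
\]
Squaring and using $I^2\Lambda_m^i\le I^2P\le T^2$ gives
$\frac1T\sum_j(A^j-\bar A)^2\Lambda_m^j\le3T(V_m+\lambda_m+1)$. None of these bounds depends
on $(r,k)$, so Lemma \ref{lem:sum} and $I\le T$ yield
\[
D_m^i\le2\beta^2\Big(\sum_j\bar q_m^jH_m^j+H_m^i+(4+3V_m+3\lambda_m)\frac{\sigma^2}{T}\Big).
\]
Sum over $i$ with the weights $\pi_m^i$, whose total is $2$. Then apply $\avg$, using
$\bar q_m^j\le\pi_m^j$ and $\E V_m\le1$.

For \eqref{eq:H}, let $\vc_m=\frac1N\sum_i\vc_m^i$ and
$\bm z_m^i=\nabla f(\vy_m)-(\vc_m^i-\vc_m)$. Then
$\vh_t^i=\nabla f_i(\vx_t^i)-\nabla f_i(\vy_m)+\bm z_m^i$, so
$H_m^i\le2L^2D_m^i+2\E[\|\bm z_m^i\|^2\mid\gQ]$. The weight $\pi_m^i$ is $\gQ$-measurable
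and $\bm z_m^i$ is determined before window $m$, so (F2) gives
\[
H\le2L^2D+2\avg\sum_i\pi_m^i\|\bm z_m^i\|^2=2L^2D+4\avg\frac1N\sum_i\|\bm z_m^i\|^2 .
\]
Finally,
$\frac1N\sum_i\|\bm z_m^i\|^2=\|\nabla f(\vy_m)\|^2+\frac1N\sum_i\|\vc_m^i\|^2-\|\vc_m\|^2$.
\end{proof}

\begin{lemma}\label{lem:refresh}
We have $pC\le2L^2D+4L^2U/p$.
\end{lemma}

\begin{proof}
Let $\bm e=\mB_{m+1}^i-\nabla f_i(\vy_m)$. If $\bar q_m^i=0$, then $\bm e=\vc_m^i$.
Otherwise $\bm e$ is a convex combination, with $\gQ$-measurable coefficients, of the
vectors $\nabla f_i(\vx_t^i)-\nabla f_i(\vy_m)$ for $t\in W_m$, and so
$\E[\|\bm e\|^2\mid\gQ]\le L^2D_m^i$. In both cases
$\|\vc_{m+1}^i-\bm e\|\le L\|\vy_{m+1}-\vy_m\|$. Young's inequality in the form
$(1-\frac p2)\|\bm a+\bm b\|^2\le\|\bm a\|^2+\frac2p\|\bm b\|^2$ and (F2) now give
\[
\Big(1-\frac p2\Big)\E\|\vc_{m+1}^i\|^2\le(1-p)\E\|\vc_m^i\|^2+L^2\E D_m^i
+\frac{2L^2}{p}\E\|\vy_{m+1}-\vy_m\|^2 .
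\]
Average over $i$ and $m$. Since $\vc_0^i=0$ and $\frac1N\le\pi_m^i$, we obtain
$(1-\frac p2)C\le(1-p)C+L^2D+2L^2U/p$, which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:global}, with $t$ ranging over $W_m$,
\[
\frac{\vy_m-\vy_{m+1}}{\alpha}=\sum_i\bar q_m^i\big(\nabla f_i(\vy_m)-\mG_m^i+\mG_m\big)
+\sum_{t,i}\frac{q_t^i}{T}\vnu_t^i
+\underbrace{\sum_{t,i}\frac{q_t^i}{T}\big(\nabla f_i(\vx_t^i)-\nabla f_i(\vy_m)\big)}_{\bm b_m}.
\]
Take the expected inner product of each term with $\nabla f(\vy_m)$. The first gives
$\E\|\nabla f(\vy_m)\|^2$ by (F2). The second gives zero by (F1). The third gives at least
$-\frac12\E\|\nabla f(\vy_m)\|^2-\frac12\E\|\bm b_m\|^2$. By smoothness of $f$,
\[
\E f(\vy_{m+1})\le\E f(\vy_m)-\frac\alpha2\E\|\nabla f(\vy_m)\|^2
+\frac\alpha2\E\|\bm b_m\|^2+\frac L2\E\|\vy_{m+1}-\vy_m\|^2 .
\]
Jensen's inequality gives $\E[\|\bm b_m\|^2\mid\gQ]\le L^2\sum_i\bar q_m^iD_m^i$. Averaging
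over $m$, we find
\begin{equation}\label{eq:descent}
\Gamma\le\frac{2\Delta}{\alpha M}+\gE,\qquad\text{where}\quad\gE:=L^2D+\frac L\alpha U .
\end{equation}

It remains to bound $\gE$. Since $\alpha L\le p/2$, Lemma \ref{lem:refresh} gives
$pC\le2\gE$, and then \eqref{eq:H} gives $pH\le4\Gamma+10\gE$. Put
\[
\Sigma=4\big(\alpha L\rho^2+(7+3\lambda)\beta^2L^2\big)\frac{\sigma^2}{T}
=\big(4\gamma\eta L\rho^2+(28+12\lambda)\eta^2L^2IP\big)\sigma^2 .
\]
By \eqref{eq:U}, \eqref{eq:D} and $\frac2{60}+\frac6{3600}\le\frac1{28}$,
\[
\gE\le(2\alpha L+6\beta^2L^2)H+\Sigma\le\frac{pH}{28}+\Sigma
\le\frac{4\Gamma+10\gE}{28}+\Sigma .
\]
Thus $\gE\le\frac29\Gamma+\frac{14}9\Sigma$, and \eqref{eq:descent} becomes
$\Gamma\le\frac{18\Delta}{7\alpha M}+2\Sigma$. Since $\alpha M=\gamma\eta IR$, the theorem
follows.
\end{proof}

\paragraph{Other initializations.} Let the $\mG_0^i$ be arbitrary square-integrable
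vectors, independent of the weights and of the samples used in training. Set
$\mB_0^i=\mG_0^i$, $\Lambda_0^i=0$ and
$C_0=\frac1N\sum_i\E\|\mG_0^i-\nabla f_i(\bvx_0)\|^2$. The identity $\vc_0^i=0$ was used
only in Lemma \ref{lem:refresh}, whose right side now gains $2C_0/M$. The bound on $pH$
then gains $8C_0/M$, and the bound of Theorem \ref{thm:main} gains $4C_0/(7M)$.

\section{Proofs for the Corollaries and Participation Patterns}\label{app:patterns}

\begin{proof}[Proof of Corollary \ref{cor:published}]
If $\lambda\le238$, then $56+24\lambda\le5785$. For the second claim, Assumption
\ref{ass:sampling}(a) implies $\rho^2\ge1/N$, so $\lambda\le P\rho^2$. With
$\eta LIP\le1/60$ and $\gamma\ge P/30$, this gives
$24\lambda\eta^2L^2IP\le\frac25P\eta L\rho^2\le12\gamma\eta L\rho^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complexity}]
Reading $1/0$ as $\infty$, choose
\[
\eta=\min\Big\{\frac{\sqrt p}{60LIP},\ \frac{\epsilon}{LP\sigma\sqrt I}\Big\},\qquad
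\gamma=\frac1\eta\min\Big\{\frac{p}{60LIP},\ \frac{\epsilon^2}{L\rho^2\sigma^2}\Big\}.
\]
Theorem \ref{thm:main} applies. Its first term equals
$\frac3R\max\{60\Delta LP/p,\ \Delta L\rho^2\sigma^2/(I\epsilon^2)\}\le180\epsilon^2$. Its
second term is at most $8\epsilon^2$. Since $56+24\lambda\le80P$, its third term is at most
$80\epsilon^2$.
\end{proof}

\paragraph{Regularized Participation.} Here $V_m=0$, so \eqref{eq:v} holds. Since
$(q_r^i)^2\le q_r^i$, we have $\Lambda_m^i\le1/\bar q_{m-1}^i=N$, and hence $\lambda\le1$.

\paragraph{Cyclic Participation.} Here $\lambda\le P/N=\bar K/N\le1$. In each window, $SP$
clients have $\bar q_m^i=1/(SP)$ and the others have $\bar q_m^i=0$. Condition \eqref{eq:v}
follows from
\[
V_m\le P\sum_i\Big(\bar q_m^i-\frac1N\Big)^2=P\Big(\frac1{SP}-\frac1N\Big)\le\frac1S=\rho^2 .
\]

\section{Extended Comparison with the Original Proof}\label{app:comparison}

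\paragraph{What is removed.} Lemma 1 of \cite{cl}, which solves the coupled recursions, is
replaced by the paragraph that proves \eqref{eq:D}. Their separate estimate of the window
update is replaced by a second use of our Lemma \ref{lem:sum}. Their drift bound for round
$r$ contains an average of control variate errors with weights $q_r^j$. Averaging it again
with the coefficients of \eqref{eq:control} creates the products $q_r^iq_r^j$ in
\eqref{eq:w}. Our $D_m^i$ does not depend on the round, so in Lemma \ref{lem:refresh} those
coefficients simply sum to one. Finally, we average over windows before combining
inequalities, so no potential function is needed, and the step size conditions enter only
in the last paragraph of the proof.

\paragraph{Where $\lambda$ comes from.} In the proof of Lemma 1 of \cite{cl}, the one-step
bound for the quantity called $M_{r,k}$ there discards the cross term between the current
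displacement and the noise $\sum_iq_t^i(\vg_t^i-\vh_t^i)$. This is valid for the fresh noise
$\vnu_t^i$. However,
\[
\vg_t^i-\vh_t^i=\vnu_t^i-(\mG_m^i-\mB_m^i)+(\mG_m-\mB_m),
\]
and the last two terms are the same at every step of the window, so they are correlated
with the displacement. Over a complete window, the stored noise of client $j$ has total
coefficient $-T(\bar q_m^j-\frac1N)$, which \eqref{eq:v} controls. Over part of a window,
its coefficient can have size comparable to $T/N$ even when $\bar q_m^j=1/N$. This produces
the term $\lambda$ in \eqref{eq:D}, and Proposition \ref{prop:counter} shows that the effect
reaches the output of the algorithm.

\end{document}
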